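\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The Regularized Barzilai--Borwein Trust Region Method without Step-Size Safeguards: Exact Smoothness Threshold and Sharp Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and An proved that their non-monotone trust region method with regularized Barzilai--Borwein step-size satisfies $\liminf\|g_k\|=0$ when the step-size is clipped to a fixed interval. We determine when the clipping can be removed. Without it, convergence is guaranteed for gradients with concave modulus of continuity $\omega$ if and only if $\liminf_{u\downarrow0}\omega(u)/\sqrt u=0$. The upper clip alone gives $\lim\|g_k\|=0$, and convergence of the iterates for smooth Kurdyka--\L ojasiewicz functions. For $\nu$-H\"older gradients with $\nu>1/2$, memory $M$ and regularization parameter $\Delta_k^{-m}$, the worst-case number of iterations of the unclipped method has the exact order $(M+1)\eps^{-(1+\nu)/\nu}+\eps^{-(2\nu^2+m)/(\nu(2\nu-1))}$. The positive results hold for all parameter values, and the matching examples use the radius factors of Xu and An. A cap on the regularization parameter removes both the threshold and the second term.
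\end{abstract}

\noindent\textbf{Keywords:} trust region, regularized Barzilai--Borwein method, non-monotone method, H\"older gradient, worst-case complexity

\section{Introduction}

We study the problem
\begin{equation}\label{problem}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is continuously differentiable and may be non-convex. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A trust region method \cite{CGT} with a scalar model Hessian $\alpha_k\ge0$ minimizes $g_k^\T s+\frac12\alpha_k\|s\|^2$ over the ball $\|s\|\le\Delta_k$. With $1/0=\infty$, the trial step and its predicted reduction are
\begin{equation}\label{step}
s_k=-t_kg_k,\qquad t_k=\min\Big\{\frac1{\alpha_k},\frac{\Delta_k}{\|g_k\|}\Big\},\qquad
\Pred_k=\Big(1-\frac{\alpha_kt_k}2\Big)\|g_k\|\|s_k\|.
\end{equation}
Following Grippo, Lampariello and Lucidi \cite{GLL} and Deng, Xiao and Zhou \cite{DXZ}, a non-monotone method with memory $M\ge0$ judges this step by
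\begin{equation}\label{ratio}
\rho_k=\frac{R_k-f(x_k+s_k)}{\Pred_k},\qquad R_k=\max\{f_j:\max\{1,k-M\}\le j\le k\}.
\end{equation}

Barzilai and Borwein (BB) \cite{BB} proposed two secant formulas for $\alpha_k$, and Raydan \cite{Raydan} globalized their method by a non-monotone line search. An and Xu \cite{AnXu} introduced regularized BB (RBB) scalars. Xu and An \cite{XuAn} used such a scalar in \eqref{step}--\eqref{ratio} and tied its regularization parameter to $\Delta_k$. Their convergence theorem \cite[Theorem 3.1]{XuAn} gives $\liminf\|g_k\|=0$ for a twice continuously differentiable $f$ with bounded level sets. Their algorithm clips $1/\alpha_k$ to an interval $[t_{\min},t_{\max}]\subset(0,\infty)$, and the proof uses the resulting bound on $\alpha_k$. In their experiments this bound is $10^{10}$, so it says little about the RBB formula itself.

The general theory does not cover the unclipped method. Powell \cite{Powell} and Toint \cite{Toint} allowed model Hessians that grow about linearly in $k$. Leconte and Orban \cite{LO} and Diouane, Habiboullah and Orban \cite{DHO} obtained sharp complexity bounds under a prescribed growth rate. The RBB scalar, however, can grow exponentially, as we shall see. Mannel \cite{Mannel} and, for convex problems, Ou and Themelis \cite{OT} globalized BB steps under weak smoothness by means of other safeguards. Cartis, Sampaio and Toint \cite{CST} and Grapiglia and Sachs \cite{GS} bounded the complexity of non-monotone line searches along gradient-related directions. For $\nu$-H\"older gradients, the order $\eps^{-(1+\nu)/\nu}$ is known for monotone regularization methods \cite{CGTH}. Convergence of the iterates of max-type non-monotone methods under the Kurdyka--\L ojasiewicz (KL) property was proved by Qian and Pan \cite{QP}, Qian et al.\ \cite{QTPQ}, Liu, Mordukhovich and Shen \cite{LMS}, and Jia and Wang \cite{JW}. These four analyses bound the gradient in terms of the step, which is not possible a priori when $t_k$ may tend to zero.

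In this paper we allow $t_{\min}=0$ and $t_{\max}=\infty$ and obtain the following results.
\begin{enumerate}
\item[(1)] The conclusion of \cite[Theorem 3.1]{XuAn} holds with neither safeguard when the concave modulus of continuity $\omega$ of $\nabla f$ satisfies $\liminf_{u\downarrow0}\omega(u)/\sqrt u=0$. This includes the setting of \cite{XuAn} and all H\"older exponents $\nu>1/2$. For every other modulus the conclusion fails (Theorems \ref{thm:conv} and \ref{thm:sharp}).
\item[(2)] If $t_{\max}<\infty$, then $\lim\|g_k\|=0$, and bounded iterates have finite length for KL functions with Lipschitz gradient. The upper safeguard is needed here, even for convex $f$ (Theorem \ref{thm:conv} and Proposition \ref{prop:tmax}).
\item[(3)] For $\nu>1/2$ there is a complexity bound independent of both safeguards, which thus also applies to the algorithm of \cite{XuAn} unchanged. The cost of the memory and the cost of large model Hessians add instead of multiplying. For $t_{\min}=0$ the bound is sharp in $\eps$ and $M$ jointly (Theorems \ref{thm:compl} and \ref{thm:sharp}).
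\end{enumerate}

Section 2 states the algorithm. Section 3 proves convergence and the upper bounds. Section 4 constructs the matching examples, and Section 5 concludes.

\section{Trust region method with RBB step-size}

At iteration $k$, let $s$ be the most recent accepted step and $y$ the corresponding change of the gradient, and put $r_k=\|y\|/\|s\|$. The pair $(s,y)$ is thus retained after a rejection. This is how we read \cite{XuAn}, whose formulas would otherwise give $0/0$. If $s^\T y>0$, define
\[
\alpha_k^{BB1}=\frac{s^\T y}{s^\T s},\qquad \alpha_k^{BB2}=\frac{y^\T y}{s^\T y},\qquad
\alpha_k^{new}=\frac{s^\T y+\tau_ky^\T y}{s^\T s+\tau_ks^\T y},
\]
where $\tau_k>0$ is the regularization parameter. For a fixed integer $\varrho\ge0$, set
\begin{equation}\label{switch}
\alpha_k^{RBB}=\begin{cases}
\max\{\alpha_j^{new}:\max\{1,k-\varrho\}\le j\le k\}&\text{if }\ \dfrac{\alpha_k^{BB1}}{\alpha_k^{BB2}}<1-\dfrac{\alpha_k^{BB1}}{\alpha_k^{new}},\\[2mm]
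\alpha_k^{BB1}&\text{otherwise.}
\end{cases}
\end{equation}
If $s^\T y\le0$, set $\alpha_k^{RBB}=\alpha_k^{new}=r_k$. Before the first acceptance, set $\alpha_k^{RBB}=\alpha_k^{new}=1/t_0$, where $t_0$ is the initial step-size.

\begin{lemma}\label{lem:rbb}
Let $s^\T y>0$ and $c=s^\T y/(\|s\|\|y\|)$. Then $\alpha_k^{BB1}\le r_k$ and $\alpha_k^{new}\le\max\{r_k,\tau_kr_k^2\}$. The first branch of \eqref{switch} is taken if and only if $c^3<\tau_kr_k(1-2c^2)$.
\end{lemma}
\begin{proof}
With $\xi=\tau_kr_k$ we have $\alpha_k^{BB1}=cr_k$, $\alpha_k^{BB2}=r_k/c$ and $\alpha_k^{new}=r_k(c+\xi)/(1+c\xi)$. The quotient $(c+\xi)/(1+c\xi)$ is at most $1$ for $\xi\le1$ and at most $\xi$ for $\xi\ge1$. The test in \eqref{switch} reads $c^2<\xi(1-c^2)/(c+\xi)$, which rearranges to the stated form.
\end{proof}

\subsection{Regularization parameter and trust region radius}

Let $0<\eta_4<\eta_1<\eta_2<1<\eta_3$ and $0<\gamma_4<\gamma_1<1<\gamma_3<\gamma_2$. The radius update of \cite{XuAn} is
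\begin{equation}\label{radius}
\frac{\Delta_{k+1}}{\Delta_k}=\begin{cases}
\gamma_4&\text{if }\rho_k<\eta_4,\\
\gamma_1&\text{if }\eta_4\le\rho_k<\eta_1,\\
1&\text{if }\eta_1\le\rho_k<\eta_2,\\
\gamma_2&\text{if }\eta_2\le\rho_k<\eta_3,\\
\gamma_3&\text{if }\rho_k\ge\eta_3.
\end{cases}
\end{equation}
We index the regularization rules of \cite{XuAn} by a number $m\ge0$:
\begin{equation}\label{tau}
\tau_k=\tau(\Delta_k),\qquad \tau(\Delta)=\Delta^{-m}\ \text{ if }m>0,\qquad \tau(\Delta)=e^{-\Delta}\ \text{ if }m=0.
\end{equation}
The methods RBBTR and RBBTRe of \cite{XuAn} correspond to $m=1$ and $m=0$. In all cases $\tau$ is strictly decreasing, $\tau(\Delta)\le\Delta^{-m}$, and $\tau(\Delta)\ge e^{-1}\Delta^{-m}$ for $\Delta\le1$. We also consider the capped rule
\begin{equation}\label{cap}
\tau_k=\min\{\tau(\Delta_k),1/r_k\}.
\end{equation}

\begin{algorithm}[h!]
\caption{RBB trust region method with optional safeguards}\label{alg}
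\begin{algorithmic}[1]
\Require $x_1\in\R^n$; $\Delta_1,t_0\in(0,\infty)$; $0\le t_{\min}\le t_0\le t_{\max}\le\infty$; $M$, $\varrho$, $m$, $\eta_i$, $\gamma_i$ as above.
\For{$k=1,2,\dots$, as long as $g_k\ne0$,}
\State Compute $\alpha_k^{RBB}$, with $\tau_k$ from \eqref{tau} unless \eqref{cap} is specified.
\State Let $\alpha_k$ be the projection of $\alpha_k^{RBB}$ onto $[1/t_{\max},1/t_{\min}]$.
\State Compute $s_k$ and $\rho_k$ from \eqref{step} and \eqref{ratio}.
\State If $\rho_k\ge\eta_1$, accept: $x_{k+1}=x_k+s_k$. Otherwise reject: $x_{k+1}=x_k$.
\State Update the radius by \eqref{radius}.
\EndFor
\end{algorithmic}
\end{algorithm}

For $0<t_{\min}\le t_{\max}<\infty$, this is the algorithm of \cite{XuAn}. We denote by $N(\eps)$ the supremum of all $N\ge0$ such that $\|g_k\|\ge\eps$ for $1\le k\le N$. Rejected iterations are counted.

\section{Convergence analysis}

Let $\Omega$ be the set of points within distance $1$ of the convex hull of $\{x:f(x)\le f_1\}$.

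\begin{assumption}\label{ass}
The function $f$ is continuously differentiable and bounded below, and $\nabla f$ is uniformly continuous on $\Omega$.
\end{assumption}

This holds for every continuously differentiable $f$ with a bounded level set, since $\Omega$ is then compact. As $\Omega$ is convex, $\nabla f$ has a \emph{concave modulus} on it: a continuous, non-decreasing, concave function $\omega$ with $\omega(0)=0$ and
\[
\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|)\qquad(x,x'\in\Omega).
\]
By concavity, $\omega(u)/u$ is non-increasing. Assumption \ref{ass} is in force throughout this section. We write $D=f_1-\inf f$ and $u_k=\|x_{k+1}-x_k\|$.

\begin{lemma}\label{lem:basic}
The sequence $\{R_k\}$ is non-increasing, all iterates satisfy $f_k\le f_1$, and
\begin{equation}\label{basic}
f_{k+1}\le R_k-\tfrac12\eta_1\|g_k\|u_k,\qquad f_{k+1}\le f_k+u_k\,\omega(u_k).
\end{equation}
If $\|s_k\|\le1$ and $\omega(\|s_k\|)\le(1-\eta_1)\|g_k\|$, then $s_k$ is accepted and
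\begin{equation}\label{short}
f_{k+1}\le f_k-\eta_1\|g_k\|\|s_k\|.
\end{equation}
\end{lemma}
\begin{proof}
Since $0\le\alpha_kt_k\le1$, we have $\frac12\|g_k\|\|s_k\|\le\Pred_k\le\|g_k\|\|s_k\|$. This gives the first inequality in \eqref{basic} for an accepted step, and it is trivial for a rejected one. Hence $R_{k+1}\le R_k\le f_1$. If $s_k$ is accepted or $\|s_k\|\le1$, the segment from $x_k$ to $x_k+s_k$ lies in $\Omega$, so
\[
f(x_k+s_k)\le f_k-\|g_k\|\|s_k\|+\|s_k\|\,\omega(\|s_k\|).
\]
The remaining claims follow, because $R_k\ge f_k$.
\end{proof}

Given $\eps>0$, call a pair $(\delta,\sigma)$ of positive numbers \emph{admissible} if
\[
\delta\le\min\{1,\Delta_1\},\qquad\omega(\delta)\le(1-\eta_1)\eps,\qquad\sigma\le\min\{\gamma_4\delta,t_0\eps\},
\]
and at least one of the following holds:
\[
\text{(a) }\sigma\le t_{\min}\eps;\qquad\text{(b) }\tau(\gamma_4\delta)\,\omega(\sigma)^2\le\eps\sigma;\qquad\text{(c) rule \eqref{cap} is used.}
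\]
The next lemma takes the place of the lower safeguard. A large RBB scalar can only come from an earlier short step, so the step length never crosses the level $\sigma$.

\begin{lemma}\label{lem:barrier}
Let $(\delta,\sigma)$ be admissible and let $\|g_k\|\ge\eps$ for $k\le N$. Then $\Delta_k\ge\gamma_4\delta$ for $k\le N+1$, and $\|s_k\|\ge\sigma$ for $k\le N$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}, a rejection at $k\le N$ requires $\Delta_k\ge\|s_k\|>\delta$. This proves the bound on the radii. Since $\|s_k\|=\min\{\Delta_k,\|g_k\|/\alpha_k\}$, it remains to show $\alpha_k\le\eps/\sigma$. In case (a) this follows from $\alpha_k\le1/t_{\min}$.

In the other cases, suppose by induction that $\|s_i\|\ge\sigma$ for all $i<k$. Every pair used at an iteration $j\le k$ then has $\|s\|\ge\sigma$, so
\[
r_j\le\omega(\|s\|)/\|s\|\le\omega(\sigma)/\sigma\le\eps/\sigma.
\]
In case (b), $\tau_jr_j^2\le\tau(\gamma_4\delta)\omega(\sigma)^2/\sigma^2\le\eps/\sigma$. In case (c), $\tau_jr_j^2\le r_j$. Also $1/t_{\max}\le1/t_0\le\eps/\sigma$. Lemma \ref{lem:rbb} now gives $\alpha_k\le\max\{\alpha_k^{RBB},1/t_{\max}\}\le\eps/\sigma$.
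\end{proof}

\begin{lemma}\label{lem:count}
If $(\delta,\sigma)$ is admissible, then
\begin{equation}\label{count}
N(\eps)\le\Big(1+\frac{\log\gamma_2}{|\log\gamma_1|}\Big)\Big(M+\frac{(4M+2)D}{\eta_1\eps\delta}+\frac{D}{\eta_1\eps\sigma}\Big)+\frac{\log(\Delta_1/(\gamma_4\delta))}{|\log\gamma_1|}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\|g_k\|\ge\eps$ for $k\le N$. Call $k\le N$ \emph{long} if $u_k>\delta$. If $k\le N$ is not long, then $f_{k+1}\le f_k$ by \eqref{short}. If $k$ is long, then
\begin{equation}\label{drop}
f_j\le R_k-\tfrac12\eta_1\eps\delta\qquad(k<j\le N+1).
\end{equation}
Indeed, if $j-1$ is long this follows from \eqref{basic} and $R_{j-1}\le R_k$. Otherwise it follows by induction from $f_j\le f_{j-1}$.

Let $k_1$ be the first long index and $k_{i+1}$ the first long index exceeding $k_i+M$, and suppose that this yields $I\ge0$ indices. By \eqref{drop}, $R_{k_{i+1}}\le R_{k_i}-\frac12\eta_1\eps\delta$. Applying \eqref{drop} also at $k_I$ gives $I\le2D/(\eta_1\eps\delta)$. Every long index lies in some interval $[k_i,k_i+M]$.

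Consider an accepted iteration $j\le N-M$ outside all the intervals $[k_i-M,k_i+M]$. No index in $[j,j+M]$ is long, so $f_j\ge f_{j+1}\ge\dots\ge f_{j+M+1}$. By \eqref{short} and Lemma \ref{lem:barrier},
\[
R_{j+M}-R_{j+M+1}=f_j-f_{j+1}\ge\eta_1\eps\sigma.
\]
There are thus at most $D/(\eta_1\eps\sigma)$ such $j$. The number $N_s$ of accepted iterations therefore satisfies $N_s\le M+(2M+1)I+D/(\eta_1\eps\sigma)$. Finally, $\gamma_4\delta\le\Delta_{N+1}\le\Delta_1\gamma_2^{N_s}\gamma_1^{N-N_s}$, and taking logarithms gives \eqref{count}.
\end{proof}

The following lemma is a version of the classical argument of \cite{GLL}.

\begin{lemma}\label{lem:gll}
If $t_{\max}<\infty$, then $f_k\to R_\infty:=\lim R_k$ and $u_k\to0$.
\end{lemma}
\begin{proof}
Since $u_j\le t_{\max}\|g_j\|$, \eqref{basic} gives $f_{j+1}\le R_j-\eta_1u_j^2/(2t_{\max})$. Given $a>0$, choose $\bar u>0$ with $\bar u\,\omega(\bar u)\le a/2$, and put $a'=\min\{a/2,\eta_1\bar u^2/(2t_{\max})\}$. If $j\ge k$ and $f_j\le R_k-a$, then $f_{j+1}\le R_k-a'$, as the cases $u_j\le\bar u$ and $u_j>\bar u$ show. Applying this $M$ times, we find $a''>0$, independent of $k$, such that $f_k\le R_k-a$ implies $R_{k+M}\le R_k-a''$. Since $\{R_k\}$ converges, this happens only finitely often. Thus $R_k-f_k\to0$, and the first inequality of the proof gives $u_k\to0$.
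\end{proof}

Recall that $f$ has the KL property at $\bar x$ if there are $a>0$ and a continuous concave $\chi:[0,a)\to[0,\infty)$, with $\chi(0)=0$ and with a positive continuous derivative on $(0,a)$, such that
\[
\chi'\big(f(x)-f(\bar x)\big)\,\|\nabla f(x)\|\ge1
\]
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<a$. If $f$ is constant on a compact set and has the KL property at each of its points, then one pair $(a,\chi)$ works on a neighborhood of that set \cite[Lemma 6]{BST}.

\begin{theorem}\label{thm:conv}
Let Algorithm \ref{alg} generate an infinite sequence $\{x_k\}$. Suppose that
\begin{equation}\label{threshold}
\liminf_{u\downarrow0}\frac{\omega(u)}{\sqrt u}=0,
\end{equation}
or that $t_{\min}>0$, or that rule \eqref{cap} is used. Then the following hold.
\begin{enumerate}
\item[(i)] $\liminf_{k\to\infty}\|g_k\|=0$.
\item[(ii)] If $t_{\max}<\infty$, then $\lim_{k\to\infty}\|g_k\|=0$.
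\item[(iii)] If $t_{\max}<\infty$, $\nabla f$ is Lipschitz on $\Omega$, $\{x_k\}$ is bounded and $f$ has the KL property at the cluster points of $\{x_k\}$, then $\sum_ku_k<\infty$ and $\{x_k\}$ converges to a stationary point.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) For each $\eps>0$, fix $\delta$ first and then $\sigma$. Each of the three hypotheses provides an admissible pair. Hence $N(\eps)<\infty$ for every $\eps>0$. Since no $g_k$ vanishes, (i) follows.

(ii) Suppose that $\|g_i\|>2\eps$ for infinitely many $i$, and choose $\delta\in(0,1]$ with $\omega(\delta)\le(1-\eta_1)\eps$. For such an $i$, let $j>i$ be the first index with $\|g_j\|<\eps$, which exists by (i). Then $\|g_j-g_i\|>\eps$, so $\|x_j-x_i\|>\delta$. If $i$ is large, Lemma \ref{lem:gll} gives $u_k\le\delta$ for all $k\ge i$. By \eqref{short},
\[
f_i-f_j\ge\eta_1\eps\sum_{k=i}^{j-1}u_k\ge\eta_1\eps\delta.
\]
This contradicts the convergence of $\{f_k\}$.

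(iii) We adapt the block decrease of \cite[Proposition 5.1]{JW}. As in \cite{AMA}, we measure decrease by $\|g_k\|u_k$ instead of $u_k^2$, so that no lower bound on $t_k$ is needed. Take $\omega(u)=Lu$ and $\vartheta=(1+2Lt_{\max}/\eta_1)^{-1}$. For $j\ge k$, \eqref{basic} gives
\[
f_{j+1}-f_j\le Lt_{\max}\|g_j\|u_j\le(2Lt_{\max}/\eta_1)(R_k-f_{j+1}),
\]
that is, $R_k-f_{j+1}\ge\vartheta(R_k-f_j)$. Hence $P_k:=R_k-R_{k+M+1}\ge\vartheta^M(R_k-f_{k+1})$, and for some constant $C$,
\begin{equation}\label{block}
\|g_k\|u_k\le CP_k,\qquad u_k^2\le CP_k,\qquad R_k-f_k\le CP_k.
\end{equation}
Put $E_k=R_k-R_\infty$. If $E_k=0$, then $u_k=0$, so let $E_k>0$. By Lemma \ref{lem:gll}, $f=R_\infty$ on the compact set of cluster points. Let $\chi$ be the function associated with that set, and let $k$ be large. If $f_k-R_\infty\ge E_k/2$, then $1/\|g_k\|\le\chi'(E_k/2)$, and concavity gives
\[
u_k\le C\chi'(E_k/2)P_k\le2C\big(\chi(E_k/2)-\chi(E_{k+M+1}/2)\big).
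\]
Otherwise $E_k/2<R_k-f_k\le CP_k$, and
\[
u_k\le\sqrt{CP_k}\le\sqrt2\,CP_k/\sqrt{E_k}\le2\sqrt2\,C\big(\sqrt{E_k}-\sqrt{E_{k+M+1}}\big).
\]
Both right-hand sides are non-negative and have finite telescoping sums. Thus $\sum_ku_k<\infty$, and the limit is stationary by (ii).
\end{proof}

For $1/2<\nu\le1$, put
\begin{equation}\label{beta}
\beta=1+\frac{\nu+m}{\nu(2\nu-1)}=\frac{2\nu^2+m}{\nu(2\nu-1)}.
\end{equation}

\begin{theorem}\label{thm:compl}
Let $\omega(u)=Lu^\nu$ with $L>0$ and $0<\nu\le1$. For all $\eps\in(0,1]$,
\begin{equation}\label{upper}
N(\eps)\le C\Big((M+1)\,\eps^{-(1+\nu)/\nu}+\min\big\{t_{\min}^{-1}\eps^{-2},\ \eps^{-\beta}\big\}\Big),
\end{equation}
where $\eps^{-\beta}$ is read as $\infty$ if $\nu\le1/2$. Under rule \eqref{cap}, the minimum can be deleted for every $\nu$. The constant $C$ depends only on $\nu,m,L,D,\Delta_1,t_0,\eta_1$ and the $\gamma_i$. It does not depend on $n,M,\varrho,t_{\min}$ or $t_{\max}$.
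\end{theorem}
\begin{proof}
Take $\delta=\min\{1,\Delta_1,((1-\eta_1)/L)^{1/\nu}\}\,\eps^{1/\nu}$ and $\sigma=\min\{\gamma_4\delta,t_0\eps,\sigma'\}$. This pair is admissible with $\sigma'=t_{\min}\eps$ if $t_{\min}>0$, with
\[
\sigma'=\big(\eps(\gamma_4\delta)^m/L^2\big)^{1/(2\nu-1)}=\mathrm{const}\cdot\eps^{\beta-1}
\]
if $\nu>1/2$, and with $\sigma'=\infty$ under \eqref{cap}. Insert these values in \eqref{count} and use $\eps^{-2}\le\eps^{-(1+\nu)/\nu}$.
\end{proof}

\section{Worst-case examples}

In this section we show that \eqref{threshold}, the bound \eqref{upper} for $t_{\min}=0$, and the hypothesis $t_{\max}<\infty$ in Theorem \ref{thm:conv}(ii) cannot be improved. As in \cite{CGTS}, we prescribe a run of the algorithm and then interpolate it.

In Sections 4.1 and 4.2 we use rule \eqref{tau} and assume
\begin{equation}\label{params}
t_{\min}=0,\qquad\gamma_4=\tfrac14,\qquad\gamma_3=\tfrac32,\qquad\gamma_2=2,\qquad\varrho\ge2.
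\end{equation}
The experiments of \cite{XuAn} use these radius factors and $\varrho=3$. All other parameters are arbitrary. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\nu,m,\Delta_1,t_0$. Points of $\R^3$ are written $(w,z)\in\mathbb C\times\R$, and $e_1=(1,0)$, $e_3=(0,1)$. For $\eps\in(0,1]$, let $\delta$ be the largest of the numbers $\Delta_14^{-i}$, $i\in\mathbb N$, with
\[
\delta\le10^{-4}\min\{1,\Delta_1,t_0\}\,\eps^{1/\nu}.
\]
Then $\delta\asymp\eps^{1/\nu}$, $\eps/\delta\ge10^4$ and $t_0\eps\ge10^4\delta$.

\subsection{Interpolation and the cost of memory}

\begin{lemma}\label{lem:ext}
Let $S\subset\R^3$ be compact and $a\in[0,2]$. Suppose that $F:S\to\R$ and $V:S\to\R^3$ satisfy, for all $p,p'\in S$,
\begin{gather}
|F(p)+a\eps z(p)|\lesssim\eps\delta,\qquad\|V(p)\|\lesssim\eps,\label{W1}\\
\|V(p')-V(p)\|\lesssim\|p'-p\|^\nu,\qquad|F(p')-F(p)-V(p)^\T(p'-p)|\lesssim\|p'-p\|^{1+\nu}.\label{W2}
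\end{gather}
Then there is a coercive $f:\R^3\to\R$ whose gradient is $\nu$-H\"older with constant $O(1)$, such that $f=F$ and $\nabla f=V$ on $S$, $\min f\ge\min F-O(\eps\delta)$, and
\begin{equation}\label{wall}
f(q)\ge F(p)+80\eps\delta\quad\text{whenever }p\in S,\ \dist(q,S)\ge\delta,\ z(q)\le z(p)+80\delta.
\end{equation}
For pairs with $\|p'-p\|\ge\delta/3$, condition \eqref{W2} follows from \eqref{W1}.
\end{lemma}
\begin{proof}
The last claim follows from $\eps\asymp\delta^\nu$. Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein} states that bounded data on a closed set that satisfy \eqref{W2} extend to a bounded function with bounded $\nu$-H\"older gradient. The bounds are at most a fixed multiple of those of the data, independently of the set. Apply it on $S/\delta$ to the values $(F+a\eps z)/(\eps\delta)$ and the gradients $(V+a\eps e_3)/\eps$, and scale back. We obtain a function $E$ with $|E|\lesssim\eps\delta$, whose gradient has H\"older constant $O(1)$, and with $E=F+a\eps z$ and $\nabla E=V+a\eps e_3$ on $S$.

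Let $H$ be the convolution of $(\dist(\cdot,S)-\delta/2)_+$ with a standard mollifier of radius $\delta/4$. Then $H$ vanishes near $S$, $H\ge(\dist(\cdot,S)-3\delta/4)_+$, $\|\nabla H\|\le1$ and $\|\nabla^2H\|\lesssim1/\delta$. So $\eps\nabla H$ has H\"older constant $O(\eps\delta^{-\nu})=O(1)$. Put
\[
f=-a\eps z+E+K\eps H
\]
with a large constant $K\ge3$. For $p,q$ as in \eqref{wall}, $f(q)\ge F(p)-O(\eps\delta)+K\eps\delta/4$, which proves \eqref{wall}. Comparing any $x$ with its nearest point in $S$ gives $f(x)\ge\min F+\eps\dist(x,S)-O(\eps\delta)$, which proves the remaining claims.
\end{proof}

Both runs below start in the same way. Define
\[
G(\phi)=-\eps(e^{\mathrm i\phi},1),
\]
and prescribe
\[
x_1=-\delta e_1,\quad F(x_1)=\eps\delta,\quad V(x_1)=-\eps e_1;\qquad p_0=0,\quad F(p_0)=0,\quad V(p_0)=G(0).
\]
All points of $S$ other than $x_1$ will lie in the cone $|w|\le2z$. The function $|w|-2z$ is $3$-Lipschitz, so $x_1$ has distance at least $\delta/3$ from them.

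While $\Delta_k\ge4\delta$, the trial point from $x_1$ is $\xi e_1$ with $\xi\ge3\delta$. Its distance from $S$ is at least $\delta$, so \eqref{wall} gives $\rho_k\le0$ and the radius is divided by $4$. When the radius reaches $\delta$, the trial point is $p_0$, and it is accepted with $\rho_k\ge1$. The resulting pair is $s=\delta e_1$, $y=-\eps e_3$, with $s^\T y=0$. Thus the first iteration at $p_0$ has
\begin{equation}\label{start}
\Delta_k\in\{3\delta/2,2\delta\},\qquad\alpha_k=\alpha_k^{new}=\eps/\delta\ge1/t_0.
\end{equation}

\begin{lemma}\label{lem:memory}
For $0<\nu\le1$ there is a coercive $f:\R^3\to\R$ with $D=O(1)$, whose gradient is $\nu$-H\"older with constant $O(1)$, such that $N(\eps)\ge(M+1)/(\eps\delta)$.
\end{lemma}
\begin{proof}
From $p_0$ on, assign to each trial point the gradient $G(0)$ and the value $R_k-\eta_1\Pred_k$. Then $\rho_k=\eta_1$, so each step is accepted and the radius keeps its value $\Delta$ from \eqref{start}. Call the resulting points $p_1,\dots,p_J$, where $J=\lceil(M+1)/(\eps\delta)\rceil$.

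The first step has length $\sqrt2\,\delta$. Afterwards $y=0$ and $\alpha_k=1/t_{\max}$, so all steps have length $\Delta$ and the same predicted reduction $P\le\sqrt2\,\eps\Delta$. During these steps,
\[
R_{k+M+1}=\max_{k\le i\le k+M}(R_i-\eta_1P)=R_k-\eta_1P.
\]
Hence $F(p_j)=-\eta_1Pj/(M+1)+O(\eps\delta)$, while $z(p_j)=j\Delta/\sqrt2+O(\delta)$. So \eqref{W1} holds on $S=\{x_1,p_0,\dots,p_J\}$ with $a=\sqrt2\,\eta_1P/((M+1)\eps\Delta)\le2$. The points of $S$ are $\delta/3$-separated and $|F|=O(1)$. Lemma \ref{lem:ext} gives a function on which the algorithm follows this run, and $N(\eps)\ge J$.
\end{proof}

\subsection{The smoothness threshold and the exponent $\beta$}

The second run combines three effects. Small turns of the gradient keep the RBB scalar large. Occasional rejections keep the radius small, so that $\tau_k$ stays large. The path follows a helix, so that the rejected trial points lie away from it.

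\begin{lemma}\label{lem:turn}
Fix $\phi\in\R$, $\lambda\in[1,3/2]$, a sign, and $A,\tau_k>0$ with $\tau_kA\ge3000$. For every $v$ sufficiently close to $G(\phi)$ there is $\theta$ with $1<\theta\sqrt{\tau_kA}<6$ such that the pair
\[
s=-v/A,\qquad y=G(\phi\pm\theta)-v
\]
has $s^\T y>0$, selects the first branch of \eqref{switch}, and gives $\alpha_k^{new}=\lambda A$.
\end{lemma}
\begin{proof}
First let $v=G(\phi)$ and $b=\sin^2(\theta/2)$. Then $s^\T s=2\eps^2/A^2$, $s^\T y=2\eps^2b/A$ and $y^\T y=4\eps^2b$, so
\[
\alpha_k^{BB1}=bA,\qquad\alpha_k^{BB2}=2A,\qquad\alpha_k^{new}=A\,\frac{b(1+2\tau_kA)}{1+b\tau_kA}.
\]
The last expression increases strictly with $b$, and it equals $\lambda A$ at
\[
b=\frac{\lambda}{1+(2-\lambda)\tau_kA}\in\Big[\frac1{2\tau_kA},\frac3{\tau_kA}\Big].
\]
The bounds on $\theta$ follow from $2\sqrt b\le\theta\le\pi\sqrt b$. The test in \eqref{switch} reads $b/2<1-b/\lambda$ and is satisfied. All these strict inequalities hold on a small closed interval around $\theta$, at whose ends $\alpha_k^{new}-\lambda A$ has opposite signs. This remains true for $v$ near $G(\phi)$, and the intermediate value theorem completes the proof.
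\end{proof}

Fix $h\in[0,\delta)$. We construct points $p_j$ with gradients $v_j=V(p_j)$, angles $\phi_j$ and numbers $h_j>0$. We start from $\phi_0=0$ and $h_0=\delta$, and always set
\[
A_j=\eps/h_j,\qquad p_{j+1}=p_j-v_j/A_j,\qquad F(p_j)=-2\eps z(p_j).
\]
Each point is \emph{regular} or \emph{exceptional}. The point $p_0$ is regular, and no two consecutive points are exceptional. For $j\ge1$ the two types satisfy
\begin{equation}\label{types}
\begin{aligned}
&\text{regular:}&&h_j=\max\{\tfrac23h_{j-1},h\},&&\phi_j=\phi_{j-1}\pm\theta_{j-1},&&v_j=G(\phi_j);\\
&\text{exceptional:}&&h_j=h_{j-1},&&\phi_j=\phi_{j-1},&&\|v_j-G(\phi_j)\|\le\min\{\eps/16,h_j^\nu\}.
\end{aligned}
\end{equation}
Let $j_0$ be the first index with $h_j=h$, and $j_0=\infty$ if $h=0$. Put $\mu=h/\delta$ and $\psi_j=\phi_{j_0}+(j-j_0)\mu$ for $j\ge j_0$. In the turn from $\phi_j$ to $\phi_{j+1}$, we take the minus sign if $j\ge j_0$ and $\phi_j>\psi_j$, and the plus sign otherwise.

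By \eqref{types}, the step from $p_j$ to $p_{j+1}$ has length less than $\frac32h_j$ and reduces $F$ by at least $\frac{15}8\eps h_j$. If $\alpha_k=A_j$ and $\Delta_k\ge3\delta/2$, it is the trial step at $p_j$, and $\Pred_k\le\frac98\eps h_j$. It is then accepted with $\rho_k\ge1$, and the radius is multiplied by $3/2$ or $2$. The factor is determined by the data already prescribed.

We maintain the following property at the first iteration $k$ spent at each regular point $p_j$:
\begin{equation}\label{inv}
3\delta/2\le\Delta_k<40\delta,\qquad\alpha_k=\alpha_k^{new}=A_j,\qquad\alpha_i^{new}\le A_j\quad(i\le k).
\end{equation}
It holds at $p_0$ by \eqref{start}. Suppose it holds at $p_j$. Then $x_{k+1}=p_{j+1}$, and we distinguish two cases according to $\Delta'=\Delta_{k+1}<80\delta$. Lemma \ref{lem:turn} is applicable in both, since $\tau(\Delta)A_j\ge10^4/e>3000$ for $\Delta\le80\delta$.

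\emph{Case 1: $\Delta'<40\delta$.} Make $p_{j+1}$ regular, with $\theta_j$ from Lemma \ref{lem:turn} for $A=A_j$, $\lambda=h_j/h_{j+1}$ and the parameter $\tau(\Delta')$. Then \eqref{inv} holds at $p_{j+1}$.

\emph{Case 2: $\Delta'\ge40\delta$.} Make $p_{j+1}$ exceptional, with $v_{j+1}=v_j+y$. Here the angle between $y$ and $s_k$ has cosine $c\in(0,1/2)$, and
\[
\frac{\|y\|}{\|s_k\|}=r:=\frac{c^3}{(1-2c^2)\,\tau(\Delta'/2)}.
\]
Since $r\to0$ as $c\to0$, we can choose $c$ so small that three conditions hold. The bound in \eqref{types} is satisfied; $\max\{r,\tau(\Delta'/4)r^2\}\le1/t_0$; and Lemma \ref{lem:turn} applies to $v=v_{j+1}$ with $A=A_j$, $\lambda=h_j/\max\{\frac23h_j,h\}$, either sign, and either of the parameters $\tau(3\Delta'/8)$ and $\tau(\Delta'/2)$.

By Lemma \ref{lem:rbb} and $\tau(\Delta')<\tau(\Delta'/2)$, iteration $k+1$ takes the second branch of \eqref{switch}. So $\alpha_{k+1}\le1/t_0$, and the trial point is
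\begin{equation}\label{trial}
q=p_{j+1}-\Delta'\,v_{j+1}/\|v_{j+1}\|.
\end{equation}
We let it be rejected with $\rho_{k+1}\le0$, which Lemma \ref{lem:helix} will justify. Then $\Delta_{k+2}=\Delta'/4\ge10\delta$, and iteration $k+2$ takes the first branch. Since $\varrho\ge2$ and $\alpha_{k+1}^{new},\alpha_{k+2}^{new}\le1/t_0$, we get $\alpha_{k+2}=\alpha_k^{new}=A_j=A_{j+1}$. Hence $x_{k+3}=p_{j+2}$ and
\[
\Delta_{k+3}\in\{3\Delta'/8,\Delta'/2\}\subset[15\delta,40\delta).
\]
Make $p_{j+2}$ regular, with $\theta_{j+1}$ from Lemma \ref{lem:turn}. Then \eqref{inv} holds at $p_{j+2}$, and the construction is complete.

\begin{lemma}\label{lem:helix}
Consider either of the following settings.
\begin{enumerate}
\item[(a)] $\nu=1/2$, $h=0$, and $S$ is the closure of $\{x_1,p_0,p_1,\dots\}$.
\item[(b)] $1/2<\nu\le1$, $h=\min\{\eps^{\beta-1},\delta^{2+m}/(4\eps)\}$, $Mh\le\delta$, and $S=\{x_1,p_0,\dots,p_J\}$ with $J=j_0+\lceil1/(\eps h)\rceil$.
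\end{enumerate}
Then the data satisfy the hypotheses of Lemma \ref{lem:ext} with $a=2$, and on the resulting function Algorithm \ref{alg} follows the prescribed run. In (b), $h\asymp\eps^{\beta-1}$.
\end{lemma}
\begin{proof}
In (b) we have $h<\delta$, and $h\asymp\eps^{\beta-1}$ because
\[
\beta-1-\frac{2+m-\nu}{\nu}=\frac{2(1-\nu)(1-\nu+m)}{\nu(2\nu-1)}\ge0.
\]
Before $j_0$, the numbers $h_l$ decrease by the factor $2/3$ at least at every second index. Thus
\begin{equation}\label{geom}
\sum_{l<j_0}h_l\le6\delta,\qquad\sum_{i\le l<j_0}h_l^\nu\lesssim h_i^\nu.
\end{equation}

\emph{Step 1: the angles.} Every turn is made with a radius in $[\delta,40\delta]$. By Lemma \ref{lem:turn},
\[
(h_j\delta^m/\eps)^{1/2}\le\theta_j\le\Theta_j:=6\Big(\frac{h_j}{\eps\,\tau(40\delta)}\Big)^{1/2}\le\frac18.
\]
In both settings $\eps\delta^m\lesssim h_j^{2\nu-1}$. This is trivial in (a), and in (b) it follows from $h_j\ge h$ and $(\beta-1)(2\nu-1)=1+m/\nu$. Therefore
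\begin{equation}\label{kick}
\eps\Theta_j\lesssim(\eps\delta^mh_j)^{1/2}\lesssim h_j^\nu.
\end{equation}
In (b), put $\Theta=\Theta_{j_0}$. For $j\ge j_0$, every turn satisfies $2\mu\le\theta_j\le\Theta$, because $h\le\delta^{2+m}/(4\eps)$.

The error $\zeta_j=\phi_j-\psi_j$ vanishes at the regular point $p_{j_0}$. Passing to an exceptional point lowers it by $\mu$. If $p_{j+1}$ is regular, then $\zeta_j+\mu\le\zeta_{j+1}\le\Theta$ when $\zeta_j\le0$, and $-\Theta-\mu\le\zeta_{j+1}\le\zeta_j$ when $\zeta_j>0$. By induction, $\zeta_j\in[-\Theta-\mu,\Theta]$ at regular points and $\zeta_j\in[-\Theta-2\mu,\Theta]$ at exceptional points. Hence
\begin{equation}\label{track}
|\phi_j-\psi_j|\le2\Theta\le\tfrac14\qquad(j\ge j_0).
\end{equation}

\emph{Step 2: the interpolation conditions.} Condition \eqref{W1} is clear, and it gives \eqref{W2} for the pairs that contain $x_1$. Let $i<j$ and $\ell=\sum_{l=i}^{j-1}h_l$. By \eqref{types},
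\begin{equation}\label{chord}
\tfrac{15}{16}\ell\le z(p_j)-z(p_i)\le\|p_j-p_i\|\le\tfrac32\ell.
\end{equation}
From \eqref{geom}--\eqref{track} we get $\eps|\phi_j-\phi_i|\lesssim h_i^\nu+\eps\ell/\delta$. Since also $\|v_j-v_i\|\le3\eps$ and $h_i\le\ell$,
\[
\|v_j-v_i\|\lesssim h_i^\nu+\eps\min\{1,\ell/\delta\}\le\ell^\nu+\eps\delta^{-\nu}\ell^\nu\lesssim\ell^\nu.
\]
This is the first part of \eqref{W2}. Put $d_l=-v_l/\eps$, so that $p_{l+1}-p_l=h_ld_l$. By \eqref{types},
\[
|F(p_{l+1})-F(p_l)-v_l^\T(p_{l+1}-p_l)|=\eps h_l\,\big|\|d_l-e_3\|^2-1\big|\le3h_l^{1+\nu}.
\]
Sum over $i\le l<j$ and replace every $v_l$ by $v_i$, or every $v_l$ by $v_j$. The total error is $O(\ell^{1+\nu})$, which proves the second part of \eqref{W2}. In (a), the points and their data converge, and the estimates extend to the limit point. Let $f$ be given by Lemma \ref{lem:ext}.

\emph{Step 3: the rejections.} In (b), any sum of consecutive terms $he^{\mathrm i\psi_l}$ has modulus at most $h/\sin(\mu/2)\le\pi\delta$. By \eqref{types}, \eqref{geom}, \eqref{track} and \eqref{chord}, in both settings
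\[
|w(p_j)-w(p_i)|\le6\delta+\pi\delta+\tfrac14\ell+\tfrac1{16}\ell\le10\delta+\tfrac13|z(p_j)-z(p_i)|.
\]
Let $\Gamma(w,z)=|w|-|z|/3$. This function is even, positively homogeneous and $2$-Lipschitz, and we have shown that $\Gamma(p-p_j)\le11\delta$ for all $p\in S$, including $x_1$.

Let $q$ be the trial point \eqref{trial} issued from an exceptional point, now denoted by $p_j$. Since $\Gamma(d_j)\ge\frac23-\frac18>\frac12$ and $\|d_j\|\le\frac32$, we have $\Gamma(q-p_j)\ge\Delta'/3>13\delta$. Hence $\dist(q,S)\ge\delta$. Moreover $z(q)\le z(p_j)+80\delta$, and the reference value at this iteration is at most
\[
F(p_j)+\eps\delta+\tfrac{17}8\eps(6\delta+Mh)\le F(p_j)+16\eps\delta.
\]
By \eqref{wall}, the ratio at $q$ is negative, as prescribed. By induction on $k$, the algorithm follows the prescribed run.
\end{proof}

\begin{theorem}\label{thm:sharp}
Consider Algorithm \ref{alg} with rule \eqref{tau} and parameters \eqref{params}.
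\begin{enumerate}
\item[(i)] There are a coercive $f:\R^3\to\R$ with globally $\frac12$-H\"older gradient and a starting point such that $\|g_k\|\ge1$ for all $k$ and $\{x_k\}$ converges. Consequently, for a given concave modulus $\omega$, the property $\inf_k\|g_k\|=0$ holds for all problems that satisfy Assumption \ref{ass} with a multiple of $\omega$ as modulus if and only if \eqref{threshold} holds.
\item[(ii)] Let $1/2<\nu\le1$. There are $L,D_0,c_0>0$, depending only on $\nu,m,\Delta_1,t_0$, with the following property. For every $\eps\in(0,1]$ and $M\ge0$ there are a coercive $f:\R^3\to\R$, whose gradient is $\nu$-H\"older with constant $L$, and a starting point with $D\le D_0$, such that
\[
N(\eps)\ge c_0\big((M+1)\,\eps^{-(1+\nu)/\nu}+\eps^{-\beta}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Apply Lemma \ref{lem:helix}(a) with $\eps=1$. If \eqref{threshold} fails, then $\sqrt u$ is at most a multiple of $\omega(u)$ on each bounded interval. As $\Omega$ is bounded, the example then has a multiple of $\omega$ as modulus. The converse is Theorem \ref{thm:conv}(i).

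(ii) Take $h$ as in Lemma \ref{lem:helix}(b). The asserted bound has the order of the larger of $(M+1)/(\eps\delta)$ and $1/(\eps h)$. If the first is larger, use Lemma \ref{lem:memory}. Otherwise $Mh\le\delta$, and Lemma \ref{lem:helix}(b) gives $N(\eps)\ge J\ge1/(\eps h)$. In this case $z(p_J)\lesssim\delta+1/\eps$ by \eqref{geom} and \eqref{chord}, so $D=O(1)$.
\end{proof}

\begin{remark}
For $m>0$ and $\nu<1/2$, the method with $t_{\min}=0$ can fail without any rejection, for any $\varrho$ and any radius factors, if $\Delta_1$ is small. This failure does not depend on how the pair $(s,y)$ is treated after a rejection.

Start from $x_1=0$, $f_1=0$ and $\|g_1\|=1$. Prescribe $f_{k+1}=f_k+g_k^\T s_k$, so that $\rho_k\ge1$, and $g_{k+1}=g_k+y$ with $\|y\|=\|s_k\|^\nu$. Take the cosine of the angle between $y$ and $s_k$ positive and so small that the first branch applies and $\alpha_{k+1}^{new}\ge\frac12\tau_{k+1}r_{k+1}^2$. While $\|g_{k+1}\|\le2$,
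\[
\|s_{k+1}\|/\|s_k\|\le4(\gamma_2^k\Delta_1)^m\|s_k\|^{1-2\nu}.
\]
Fix $Q\ge4$ with $Q^{1-2\nu}\ge\gamma_2^m$. For small $\Delta_1$, induction gives $\|s_k\|\le\Delta_1Q^{1-k}$, $\|s_{k+1}\|\le\|s_k\|/Q$ and $\|g_k-g_1\|\le1/2$. For $i<j$ we then have $\|x_j-x_i\|\ge\frac23\|s_i\|$, and summing geometric series gives \eqref{W2}. The proof of Lemma \ref{lem:ext}, with $\eps=\delta=1$ and $a=0$, supplies a coercive function with this run.
\end{remark}

\subsection{The role of the upper safeguard}

\begin{proposition}\label{prop:tmax}
Let $t_{\max}=\infty$, $t_{\min}\le1/2$, $M\ge2$, $\eta_1\le1/2$, $t_0=33/32$ and $\Delta_1=2$. There are a convex coercive $f:\R\to\R$ with Lipschitz derivative and a starting point such that $\limsup|g_k|=1$.
\end{proposition}
\begin{proof}
For $j\ge1$ put $b_j=4^{-j-2}$ and $a_j=1+2b_j$. Starting from $\xi_1=0$, define
\[
\xi_j'=\frac{\xi_j+b_ja_j}{1+b_j},\qquad b_j'=b_j\,\frac{a_{j+1}-\xi_j'}{a_{j+1}-\xi_j},\qquad\xi_{j+1}=\frac{\xi_j'+b_j'a_{j+1}}{1+b_j'}.
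\]
By induction, $\xi_j<\xi_j'<\xi_{j+1}\le\xi_j+4b_j$ and $b_j/2<b_j'<b_j$. Hence $\xi_j$ increases to a limit $\xi_\infty\le1/12$. Prescribe $f'(\xi_j)=-b_j$, $f'(\xi_j')=-b_j'$, $f'(\xi_\infty)=0$ and $f'(1)=1$. Interpolate linearly, and keep $f'$ constant on $(-\infty,0]$ and on $[1,\infty)$. All slopes of $f'$ lie in $[0,2]$, so $f$ has the stated properties.

In one dimension, $s^\T y>0$ implies $c=1$ in Lemma \ref{lem:rbb}, so $\alpha_k$ is the secant slope of $f'$. By the defining formulas, the secant iteration from $x_1=a_1=t_0$ visits $a_1,\xi_1,\xi_1',a_2,\xi_2,\xi_2',\dots$. All its steps are shorter than $\Delta_1$, so it suffices to check that they are accepted.

Since $M\ge2$, we have $R_k\ge f(a_j)$ at $a_j$, $\xi_j$ and $\xi_j'$. For the steps to $\xi_j$ and $\xi_j'$, the numerator of $\rho_k$ is at least $\frac{11}{24}-\frac1{768}$, and $\Pred_k\le\frac{33}{64}$. For the step to $a_{j+1}$, the numerator is at least $a_j-a_{j+1}=\frac32b_j$, and $\Pred_k\le b_j$. Thus $\rho_k>1/2$ throughout, while $f'(a_j)=1$ for all $j$.
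\end{proof}

\section{Concluding remarks}

The two safeguards of the RBB trust region method play different roles. The lower one can be dropped exactly when the modulus of the gradient satisfies \eqref{threshold}. The upper one is not needed for $\liminf\|g_k\|=0$ or for the complexity bound, but it is needed for $\lim\|g_k\|=0$.

The two regularization rules of \cite{XuAn} also differ. For Lipschitz gradients and $t_{\min}=0$, the exact worst-case order is $(M+1)\eps^{-2}$ for RBBTRe and $(M+1)\eps^{-2}+\eps^{-3}$ for RBBTR. The capped rule \eqref{cap} needs no safeguard and takes $O((M+1)\eps^{-(1+\nu)/\nu})$ iterations for every $\nu\in(0,1]$. We have not tested it numerically. Theorem \ref{thm:sharp} is proved for the parameters \eqref{params}, and we leave open the exact worst case for $\varrho\le1$ and for other radius factors.

\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531--547.
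\bibitem{AnXu} C. An, X. Xu, Regularized Barzilai--Borwein method, arXiv preprint, 2024.
\bibitem{BB} J. Barzilai, J. M. Borwein, Two-point step size gradient methods, IMA J. Numer. Anal. 8 (1988), 141--148.
\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program. 146 (2014), 459--494.
\bibitem{CGTS} C. Cartis, N. I. M. Gould, Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, SIAM J. Optim. 20 (2010), 2833--2852.
\bibitem{CGTH} C. Cartis, N. I. M. Gould, Ph. L. Toint, Worst-case evaluation complexity of regularization methods for smooth unconstrained optimization using H\"older continuous gradients, Optim. Methods Softw. 32 (2017), 1273--1298.
\bibitem{CST} C. Cartis, Ph. R. Sampaio, Ph. L. Toint, Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization, Optimization 64 (2015), 1349--1361.
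\bibitem{CGT} A. R. Conn, N. I. M. Gould, Ph. L. Toint, Trust-Region Methods, SIAM, Philadelphia, 2000.
\bibitem{DXZ} N. Y. Deng, Y. Xiao, F. J. Zhou, Nonmonotonic trust region algorithm, J. Optim. Theory Appl. 76 (1993), 259--285.
\bibitem{DHO} Y. Diouane, M. L. Habiboullah, D. Orban, Complexity of trust-region methods in the presence of unbounded Hessian approximations, Cahier du GERAD G-2024-43, 2024.
\bibitem{GS} G. N. Grapiglia, E. W. Sachs, A generalized worst-case complexity analysis for non-monotone line searches, Numer. Algorithms 87 (2021), 779--796.
\bibitem{GLL} L. Grippo, F. Lampariello, S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986), 707--716.
\bibitem{JW} X. Jia, K. Wang, Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka--\L ojasiewicz property, arXiv:2612.50481.
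\bibitem{LO} G. Leconte, D. Orban, Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization, arXiv:2312.15151.
\bibitem{LMS} P. Liu, B. Mordukhovich, H. Shen, Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization, arXiv:2612.26320.
\bibitem{Mannel} F. Mannel, A globalization of L-BFGS and the Barzilai--Borwein method for nonconvex unconstrained optimization, arXiv:2401.03805.
\bibitem{OT} H. Ou, A. Themelis, Safeguarding adaptive methods: global convergence of Barzilai--Borwein and other stepsize choices, arXiv:2404.09617.
\bibitem{Powell} M. J. D. Powell, On the global convergence of trust region algorithms for unconstrained minimization, Math. Program. 29 (1984), 297--303.
\bibitem{QP} Y. Qian, S. Pan, Convergence of a class of nonmonotone descent methods for Kurdyka--\L ojasiewicz optimization problems, SIAM J. Optim. 33 (2023), 638--651.
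\bibitem{QTPQ} Y. Qian, T. Tao, S. Pan, H. Qi, GLL-type nonmonotone descent methods revisited under Kurdyka--\L ojasiewicz property, arXiv:2504.11385.
\bibitem{Raydan} M. Raydan, The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem, SIAM J. Optim. 7 (1997), 26--33.
\bibitem{Stein} E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press, 1970.
\bibitem{Toint} Ph. L. Toint, Global convergence of a class of trust-region methods for nonconvex minimization in Hilbert space, IMA J. Numer. Anal. 8 (1988), 231--252.
\bibitem{XuAn} X. Xu, C. An, A trust region method with regularized Barzilai--Borwein step-size for large-scale unconstrained optimization, arXiv:2409.14383.
\end{thebibliography}

\end{document}
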